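# Safe Relocation of D-Optimal Sensors Under Laplacian Signal Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A small change in a graph signal model can send a D-optimal sensor across the whole graph. We ask whether the sensors can make such a journey without their measurements ever becoming linearly dependent. For signals spanned by the first $K$ Laplacian eigenvectors, they always can. On every connected weighted graph with $\lambda_K<\lambda_{K+1}$, and for every $m\le K$, any two nonsingular configurations of $m$ sensors are joined by single-edge moves that keep the measurements independent throughout. For $m=K$ we bound both the length of the route and the objective loss along it in terms of the eigengap, and show that both terms of the loss bound are needed. We also show that one move per time step suffices to follow a slowly drifting model forever, with polynomial conditioning. For arbitrary projectors, such as those of learned dictionaries, deciding whether two D-optimal configurations are joined by such a route is PSPACE-complete.

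*Keywords:* graph signal sampling, mobile sensors, exterior powers, reconfiguration.

## 1. Introduction

Graph sampling theory says which vertex sets determine a bandlimited signal [2, 16], and D-optimal design ranks those sets by a determinant. When the signal model drifts, the best set changes and mobile sensors must follow it [14]. Yin and Schaposnik [18] recently studied how far they must go. They bounded the displacement under a distance-margin condition, and showed that without it an arbitrarily small perturbation can move an optimal sensor from one end of a path to the other. Their results concern the two ends of the journey. We are concerned with what the sensors can measure in between.

Consider a team of robots monitoring air quality in the corridors of a building. There are just enough robots to reconstruct the field, and they have been assigned new posts. The old posts determine the field, and so do the new ones. On the way, however, the readings may become dependent, and at that moment some nonzero field is invisible to the whole team.

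Careful scheduling does not always prevent this. Take a path on four vertices, with signals spanned by $(1,1,1,1)$ and $\phi=(1,-1,-1,1)$. Both $\{1,2\}$ and $\{3,4\}$ are D-optimal. The left sensor sees the larger value of $\phi$ in the first configuration and the smaller value in the second. On every route the two values therefore coincide at some moment, and the measurements lose rank.

This example uses the first and third Laplacian eigenvectors and skips the second. It suggests our question: *if the model consists of the lowest $K$ frequencies, can the sensors always relocate without losing rank?*

The question has four parts:

- (a) Existence: whether some route keeps the measurements independent.
- (b) Cost: how long that route is, and how far the objective falls along it.
- (c) Persistence: whether sensors of bounded speed can keep up indefinitely.
- (d) Computation: whether a good route can be found in polynomial time.

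We settle (a) for all $m\le K$, and answer (b) and (c) for $m=K$, the least number of sensors that determines the signal. For Laplacian models (d) remains open, since our constructions enumerate configurations. Write $\gamma=(\lambda_{K+1}-\lambda_K)/(K\lambda_n)$ and $N=\binom nK$. Our findings are as follows.

1. *Safe routes always exist.* Any two nonsingular configurations are joined by a route that never loses rank (Theorem 3.5). No genericity is assumed, and the retained eigenvalues may have any multiplicities.

2. *The eigengap controls the journey.* Two maximizers are joined by a safe route of at most $2\gamma^{-1/2}\log(8N)$ moves, along which the objective falls by at most $\log N+\log(8/\gamma)$ (Theorem 4.2). Neither term can be removed (Proposition 4.4).

3. *One move per step is enough.* Under drift that is inverse polynomial in $n$ and $1/\gamma$, an online rule keeps the smallest eigenvalue of the information matrix within a factor $128K^2/\gamma$ of the best possible, for all time (Theorem 5.2).

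4. *General projectors are intractable.* For learned dictionaries, existence of a safe route between two maximizers is PSPACE-complete (Theorem 6.1).

Section 2 gives the background and definitions. Sections 3 and 4 treat existence and cost, Section 5 treats tracking, and Section 6 treats other signal models.

## 2. Background and Setup

We first describe the earlier work that we use and what it leaves unanswered (Section 2.1). We then define safe routes and the operator on configurations through which we study them (Section 2.2).

### 2.1 Related work

Four bodies of work bear on the question.

1. **Sampling and dynamic placement.** Uniqueness sets for bandlimited graph signals are studied in [2, 16]. Nomura et al. [14] confine each sensor to a local region, and [18] gives conditions under which that region contains a global optimum. Mula, Pagliantini and Vismara [13] move sensors by gradient steps on a stability constant. Mangano et al. [12] optimize the information that one sensor accumulates along a path. To our knowledge, the existence of a rank-preserving route between prescribed configurations has not been considered in this literature.

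2. **Nodal domains and fermion nodes.** Fiedler [10] proved connectivity of the sign sets of the second eigenvector. Ceperley's tiling theorem [7] says that the nodal cells of a fermionic ground state in the continuum are equivalent under permutations of the particles. The lattice tool for such arguments is the fixed-node operator of ten Haaf et al. [17]. Bravyi, Carleo, Gosset and Liu [4] showed that this operator retains the spectral gap of a ground state with no zero amplitudes.

   These are the closest earlier results, and the case $m=K$ of Theorem 3.5 is essentially a discrete tiling theorem. For $m<K$ the ground-state argument does not suffice. The nonsingular configurations are then the union of the supports of $\binom Km$ states, including excited states, whose individual supports can be disconnected. Lemmas 3.2–3.4 deal with this.

3. **Spectral gaps and expansion.** Distance bounds from a spectral gap go back to Gromov and Milman [11] and Alon and Milman [1]. Eldar and Harrow [9] and Crosson and Bowen [8] proved vertex expansion for gapped ground states. Lemma 4.1 combines these ideas with the fixed-node operator, to obtain routes that are at once short, safe, and disjoint from a prescribed family.

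4. **Reconfiguration.** The bases of a matroid are connected under unrestricted exchanges [15]. Here an exchange must follow an edge, which makes the problem a sliding puzzle. Our hardness result rests on the theorem of Brunner et al. [5] on $1\times1$ Rush Hour, which builds on the Subway Shuffle reduction of De Biasi and Ophelders [6].

### 2.2 Setup

We use the Laplacian setting of [18], in which one graph carries both the signal model and the movement.

**Assumption 2.1 (Laplacian model).** The graph $G=(V,E)$ is connected, with $n$ vertices and positive edge weights $w_{uv}$. Its Laplacian $L$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$. The integers $m,K$ satisfy $1\le m\le K<n$, and
$$\delta:=\lambda_{K+1}-\lambda_K>0.$$
The signal space $W\subset\mathbb R^V$ is spanned by the first $K$ eigenvectors, and $\Pi$ is its orthogonal projector.

This assumption holds unless we say otherwise. The definitions below make sense for any subspace $W$.

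A *configuration* is an $m$-subset $S\subseteq V$. Put $C(S)=\Pi_{SS}$ and $F(S)=\log\det C(S)$. The D-optimal configurations, or *maximizers*, are those that maximize $F$. We write $S-u+v$ for $(S\setminus\{u\})\cup\{v\}$, and $\mathbb R^S$ for the vectors supported on $S$.

**Definition 2.2 (Independence).** Let $T\subseteq\mathbb R^V$ be a subspace. A vertex set $S$ is *independent for $T$* if the functionals $x\mapsto x_s$, $s\in S$, are linearly independent on $T$. It is a *sampling basis of $T$* if also $|S|=\dim T$. A configuration is *nonsingular* if it is independent for $W$.

Nonsingularity is equivalent to $\det C(S)>0$, and also to $\mathbb R^S\cap W^\perp=0$.

**Definition 2.3 (Safe routes).** A *slide* replaces $S$ by $S'=S-u+v$, where $u\in S$, $v\notin S$ and $uv\in E$. It is *safe for $T$* if, for every $\tau\in[0,1]$, the $m$ functionals
$$x\mapsto(1-\tau)x_u+\tau x_v,\qquad x\mapsto x_s\quad(s\in S-u)\tag{1}$$
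are linearly independent on $T$. A *route* is a sequence of slides, and it is safe if all its slides are. "Safe" alone means safe for $W$. Safe routes partition the nonsingular configurations into *classes*.

A slide that is safe for a subspace of $W$ is safe. A slide is safe for $T$ whenever $S+v$ is independent for $T$.

**Remark 2.4 (Scope of the definition).** For $m=K$, a slide is unsafe whenever the determinant of (1) changes sign. Obstructions can then survive every small perturbation of $W$, as the one in the introduction does. For $m<K$, unsafe slides come from exact dependencies, such as those forced by symmetries of $G$. All our results, positive and negative, remain true if independence is required only at $\tau\in\{0,1\}$.

Order $V$, and let $e_S\in\Lambda^m\mathbb R^V$ be the wedge product of the vectors $e_s$, $s\in S$, in increasing order. The $e_S$ form an orthonormal basis, and we write $\omega(S)=\langle\omega,e_S\rangle$. The *additive compound* of $L$ is the symmetric operator
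$$H(x_1\wedge\dots\wedge x_m)=\sum_{i=1}^m x_1\wedge\dots\wedge Lx_i\wedge\dots\wedge x_m.$$
Its eigenvalues are the sums of $m$ eigenvalues of $L$ with distinct indices. The least is $h_0:=\lambda_1+\dots+\lambda_m$.

For a slide $S'=S-u+v$, substituting $e_v$ for $e_u$ in $e_S$ gives $\sigma_{SS'}e_{S'}$ with $\sigma_{SS'}=\pm1$. Hence
$$H_{SS'}=-w_{uv}\sigma_{SS'},\tag{2}$$
and all other off-diagonal entries of $H$ vanish.

For an $m$-dimensional subspace $U$, let $\omega_U$ be the wedge product of an orthonormal basis of $U$. Then $\omega_U(S)\ne0$ exactly when $S$ is a sampling basis of $U$. If $U$ is $L$-invariant, then $H\omega_U=\operatorname{tr}(L|_U)\,\omega_U$.

## 3. Safe Routes for Laplacian Projectors

We show that there is only one class. Lemma 3.1 gives the sign with which an unsafe slide enters $H$. Lemma 3.2 attaches an invariant subspace and an energy to each configuration. By Lemma 3.3, a class contains all sampling bases of the subspace attached to its member of least energy. Lemma 3.4 then lets us exchange one eigenvector of that subspace for another without leaving the class.

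**Lemma 3.1 (Sign of an unsafe slide).** *If the slide from $S$ to $S'$ is not safe, then $H_{SS'}\,\omega(S)\,\omega(S')\ge0$ for every $\omega\in\Lambda^mW$.*

*Proof.* Choose $\tau$ for which the functionals (1) are dependent on $W$. For $x_1,\dots,x_m\in W$, the matrix of their values on the $x_i$ is singular. With $\omega=x_1\wedge\dots\wedge x_m$ this reads
$$(1-\tau)\,\omega(S)+\tau\,\sigma_{SS'}\,\omega(S')=0.$$
By linearity the identity holds on all of $\Lambda^mW$. Thus $\sigma_{SS'}\omega(S)\omega(S')\le0$, and (2) gives the claim. ∎

Let $\mathcal E_1,\mathcal E_2,\dots$ be the eigenspaces of $L$ in increasing order of eigenvalue, with orthogonal projectors $P_1,P_2,\dots$. For a nonempty vertex set $S$ of any size, define
$$Y_k=\mathbb R^S\cap(\mathcal E_1+\dots+\mathcal E_{k-1})^\perp,\qquad U(S)=\bigoplus_kP_kY_k,\qquad h(S)=\operatorname{tr}(L|_{U(S)}).$$
We call $U(S)$ the *leading subspace* of $S$, and $h(S)$ its *energy*.

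**Lemma 3.2 (Leading subspace).**

- (a) *$U(S)$ is $L$-invariant, has dimension $|S|$, and contains $\mathbf 1$. If $S\subseteq S'$, then $U(S)\subseteq U(S')$.*
- (b) *If $S$ is nonsingular, then $U(S)\subseteq W$.*
- (c) *If $|S|=m$, then $e_S=c\,\omega_{U(S)}+\omega'$, where $c\ne0$ and $\omega'$ is a sum of eigenvectors of $H$ with eigenvalues greater than $h(S)$.*

*Proof.* The kernel of $P_k$ on $Y_k$ is $Y_{k+1}$, so the dimensions of the spaces $P_kY_k$ add up to $\dim Y_1=|S|$. Also $P_1Y_1=\mathbb R\mathbf 1$. Invariance and monotonicity are clear from the definition. This proves (a).

Since $\delta>0$, we have $W=\mathcal E_1+\dots+\mathcal E_j$ for some $j$. For nonsingular $S$ this gives $Y_{j+1}=\mathbb R^S\cap W^\perp=0$, which proves (b).

For each $k$, choose vectors of $Y_k$ whose images under $P_k$ form a basis of $P_kY_k$. Together they form a basis $y_1,\dots,y_m$ of $\mathbb R^S$, so $e_S$ is a nonzero multiple of $y_1\wedge\dots\wedge y_m$. Each $y_i$ is an eigenvector $\bar y_i$ plus eigenvectors with strictly larger eigenvalues, and the $\bar y_i$ form a basis of $U(S)$. Expanding the wedge product proves (c). ∎

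By (c), every configuration $S$ is a sampling basis of $U(S)$. Moreover,
$$S\text{ is a sampling basis of an invariant subspace }U\ \Longrightarrow\ h(S)\le\operatorname{tr}(L|_U).\tag{3}$$

**Lemma 3.3 (Least energy in a class).** *If $S$ has least energy in its class $\mathcal A$, then every sampling basis of $U(S)$ belongs to $\mathcal A$.*

*Proof.* Put $h=h(S)$ and $\omega=\omega_{U(S)}$. Then $\omega\in\Lambda^mW$ and $H\omega=h\omega$. Write $\omega=a+b$, with $a$ supported on $\mathcal A$ and $b$ supported off $\mathcal A$. Every slide that leaves $\mathcal A$ is unsafe, so Lemma 3.1 gives
$$\langle a,(H-h)a\rangle=-\langle a,(H-h)b\rangle=-\sum_{A\in\mathcal A,\ B\notin\mathcal A}H_{AB}\,\omega(A)\,\omega(B)\le0.$$
The vector $a$ is a combination of the $e_A$ with $A\in\mathcal A$, and each such $A$ has $h(A)\ge h$. By Lemma 3.2(c), $a$ lies in the sum of the eigenspaces of $H$ with eigenvalue at least $h$. The inequality therefore forces $Ha=ha$, and so $Hb=hb$. Applying Lemma 3.2(c) to $S$ itself,
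$$0=b(S)=\langle b,e_S\rangle=c\,\langle b,\omega\rangle=c\,\|b\|^2.$$
Hence $b=0$, and $\omega$ is supported on $\mathcal A$. ∎

The next lemma does not involve the spectrum. It uses a standard fact about a finite indexed family of nonzero vectors [15, Ch. 4]. The relation "equal, or contained in a common minimal dependent subfamily" is an equivalence relation on the members. Its classes are called *components*, and the span of the family is the direct sum of the spans of the components.

**Lemma 3.4 (Passing between hyperplanes).** *Let $T\subseteq\mathbb R^V$ have dimension $m+1$ and contain $\mathbf 1$. Let $U,U'\subset T$ have dimension $m$. Then some sampling basis of $U$ is joined to some sampling basis of $U'$ by a route that is safe for $T$.*

*Proof.* Identify each vertex with its evaluation functional in $T^*$. These functionals span $T^*$, and they are nonzero because $\mathbf 1\in T$. Adjoin two further members $p,q\in T^*$ with kernels $U$ and $U'$. A configuration $S$ is a sampling basis of $U$ exactly when $S+p$ is a basis of $T^*$, and likewise for $U'$ and $q$.

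If $a,b$ lie in one component $X$, then there is $J\subseteq X\setminus\{a,b\}$ such that $J+a$ and $J+b$ are both bases of $\operatorname{span}X$. For $a=b$, extend $a$ to a basis and delete it. For $a\ne b$, take a minimal dependent subfamily containing both, delete $b$, extend to a basis, and delete $a$.

Every component contains a vertex, since the vertices span $T^*$. As $G$ is connected, there are distinct components $X_0,\dots,X_r$, with $r\ge0$, $p\in X_0$ and $q\in X_r$, and edges
$$u_iv_{i+1}\in E,\qquad u_i\in X_i,\quad v_{i+1}\in X_{i+1}\qquad(0\le i<r).$$
Put $v_0=p$ and $u_r=q$. Choose $J_i\subseteq X_i$ as above for the pair $v_i,u_i$. Let $J$ consist of all the $J_i$ together with a basis from each remaining component. Then $J\subseteq V$. For $0\le j\le r$ define
$$S_j=J\cup\{u_0,\dots,u_{j-1}\}\cup\{v_{j+1},\dots,v_r\}\subseteq V.$$

Both $S_j+v_j$ and $S_j+u_j$ consist of one basis from each component, so both are bases of $T^*$. In particular, $S_0$ is a sampling basis of $U$ and $S_r$ is a sampling basis of $U'$. For $j<r$, the step to $S_{j+1}=S_j-v_{j+1}+u_j$ is a slide. It is safe for $T$ because $S_j+u_j$ is independent. ∎

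**Theorem 3.5 (Safe relocation).** *Under Assumption 2.1, any two nonsingular configurations are joined by a safe route.*

*Proof.* First we show that every class $\mathcal A$ contains a configuration of energy $h_0$. Let $S$ have least energy in $\mathcal A$, put $U=U(S)$, and suppose that $h(S)>h_0$. Then there are eigenvectors $\phi\in U$ and $\phi'\in U^\perp$ of $L$ whose eigenvalues satisfy $\lambda'<\lambda$. Since $U\subseteq W$, we have $\lambda\le\lambda_K$, and so $\phi'\in W$.

Apply Lemma 3.4 with $T=U+\mathbb R\phi'\subseteq W$ and $U'=T\cap\phi^\perp$. By Lemma 3.3 the resulting route starts in $\mathcal A$. Hence $\mathcal A$ contains a sampling basis $S'$ of $U'$. By (3), $h(S')\le h(S)-\lambda+\lambda'<h(S)$, a contradiction.

It remains to show that any two nonsingular configurations $S,S'$ of energy $h_0$ lie in one class. Such configurations have least energy in their classes, so Lemma 3.3 applies to both.

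Suppose first that $|S\cup S'|=m+1$. By Lemma 3.2, the space $T=U(S)+U(S')$ lies in both $W$ and $U(S\cup S')$, so $\dim T\le m+1$. If $U(S)=U(S')$, then $S'$ is a sampling basis of $U(S)$, and Lemma 3.3 places it in the class of $S$. Otherwise Lemma 3.4 safely joins a sampling basis of $U(S)$ to one of $U(S')$. By Lemma 3.3 these lie in the classes of $S$ and $S'$, so the two classes coincide.

For general $S,S'$, let $W_-$ be the sum of the eigenspaces with eigenvalue below $\lambda_m$, and let $\mathcal E$ be the eigenspace of $\lambda_m$. The invariant $m$-dimensional subspaces of trace $h_0$ are the spaces
$$U=W_-\oplus\operatorname{span}(z_1,\dots,z_j),\qquad j=m-\dim W_-,$$
with $z_1,\dots,z_j\in\mathcal E$ independent. All of them lie in $W$.

The set $S$ is a sampling basis of such a $U$ exactly when a certain determinant, polynomial in $(z_1,\dots,z_j)$, is nonzero. This polynomial is not identically zero, since $S$ is a sampling basis of $U(S)$. The same holds for $S'$, so some $U$ has both as sampling bases. By the basis exchange property, $S$ and $S'$ are linked by sampling bases of $U$ in which consecutive sets differ in one element. All these sets are nonsingular, and they have energy $h_0$ by (3). The previous case puts them in one class. ∎

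For a time-dependent model we add a subscript $t$. As in [18], put $\rho_t=\|\Pi_t-\Pi_{t+1}\|_2$, let $S_t^\star$ maximize $F_t$, and put $\lambda_t^\star=\lambda_{\min}(C_t(S_t^\star))$.

**Corollary 3.6 (Reaching the new optimum).** *If $L_{t+1}$ satisfies Assumption 2.1 and $\rho_t<\lambda_t^\star$, then $S_t^\star$ is joined to every maximizer of $F_{t+1}$ by a route that is safe for $W_{t+1}$.*

*Proof.* We have $C_{t+1}(S_t^\star)\succeq C_t(S_t^\star)-\rho_tI\succ0$. Maximizers are nonsingular because $m\le K$. Theorem 3.5 applies. ∎

No distance margin is needed, so the corollary covers the end-to-end jumps constructed in [18].

**Example 3.7 (The eigengap is needed).** The introduction shows that a frequency cannot be skipped. Nor can the cutoff split an eigenspace. Take two triangles $\{0,1,2\}$ and $\{0,3,4\}$, with weight $3$ on the edges $12$ and $34$ and weight $1$ elsewhere. The spectrum is $0,1,5,7,7$, and $W=(0,1,-1,1,-1)^\perp$ is spanned by a choice of the first four eigenvectors. Four sensors are nonsingular exactly when the empty vertex is not $0$. The empty vertex therefore cannot pass from one triangle to the other.

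## 4. Length and Objective Loss of Safe Routes

In this section and the next, $m=K$. Put
$$N=\binom nK,\qquad\gamma=\frac{\delta}{K\lambda_n},\qquad\Psi=\omega_W,\qquad\mu(S)=\Psi(S)^2=\det C(S).$$
Since $\|\Psi\|=1$, $\mu$ is a probability measure on configurations, known as volume sampling. In particular every maximizer has $\det C(S)\ge1/N$.

The operator $Q=(H-h_0)/(K\lambda_n)$ satisfies
$$Q\Psi=0,\qquad\gamma(I-\Psi\Psi^\top)\preceq Q\preceq I,\qquad\sum_{B\ne A}|Q_{AB}|\le1.\tag{4}$$
Indeed, the second eigenvalue of $H$ is $h_0+\delta$ and the largest is at most $K\lambda_n$. The last bound follows from (2) and $L_{uu}\le\lambda_n$. The next lemma uses $\gamma$ only through (4), so it also holds with any smaller positive $\gamma$.

**Lemma 4.1 (Routing around a small family).** *Let $0<\eta\le1/2$, and let $\mathcal Z$ be a family of configurations with $\mu(\mathcal Z)\le\gamma\eta^2/2$. There is a vector $\xi$ with $\|\xi-\Psi\|\le\eta$ and the following property. Any $S,S'$ with $\xi(S)\xi(S')\ne0$ are joined by a safe route that avoids $\mathcal Z$ and has at most*
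$$\frac2{\sqrt\gamma}\,\log\frac2{|\xi(S)\,\xi(S')|}$$
*slides.*

*Proof.* Add the singular configurations to $\mathcal Z$, which does not change its measure. Let $\mathcal G$ be the complement, and write $\Psi=\Psi_{\mathcal G}+\Psi_{\mathcal Z}$. Following the fixed-node construction [4, 17], define a matrix on $\mathcal G$ by
$$M=Q_{\mathcal G\mathcal G}+\sum_{\{A,B\}}Q_{AB}\Psi(A)\Psi(B)\,g_{AB}g_{AB}^\top,\qquad g_{AB}=\frac{e_A}{\Psi(A)}-\frac{e_B}{\Psi(B)},$$
where the sum runs over the unsafe slides within $\mathcal G$. Each added term is positive semidefinite by Lemma 3.1, annihilates $\Psi_{\mathcal G}$, and cancels the entry $Q_{AB}$. Thus the off-diagonal entries of $M$ equal those of $Q$ on safe slides and vanish elsewhere.

Let $\nu$ be the least eigenvalue of $M$, and let $\zeta$ be a unit eigenvector for it, extended by zero to $\mathcal Z$. Since $Q\Psi=0$,
$$\langle\Psi_{\mathcal G},M\Psi_{\mathcal G}\rangle=\langle\Psi_{\mathcal G},Q\Psi_{\mathcal G}\rangle=\langle\Psi_{\mathcal Z},Q\Psi_{\mathcal Z}\rangle\le\mu(\mathcal Z).$$
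Hence $\nu\le\mu(\mathcal Z)/(1-\mu(\mathcal Z))\le\gamma\eta^2$.

By (4), $M\succeq\gamma(I-\Psi_{\mathcal G}\Psi_{\mathcal G}^\top)$. Evaluating at $\zeta$ gives $1-\langle\zeta,\Psi\rangle^2\le\eta^2$, so $\xi:=\langle\zeta,\Psi\rangle\zeta$ satisfies $\|\xi-\Psi\|\le\eta$. The same matrix inequality shows that at most one eigenvalue of $M$ is below $\gamma$. As $\nu\le\gamma/4$,
$$M-\nu I\succeq\tfrac34\gamma\,(I-\zeta\zeta^\top).\tag{5}$$

Let $d(A,B)\in[0,\infty]$ be the least length of a safe route from $A$ to $B$ within $\mathcal G$. Put $\kappa=\sqrt\gamma/2\le1/2$ and $f(A)=e^{-\kappa d(S,A)}$, with $e^{-\infty}=0$. Whenever $M_{AB}\ne0$,
$$(f(A)-f(B))^2\le2(\cosh\kappa-1)f(A)f(B).$$
Write $f\zeta$ for the pointwise product. Using $M\zeta=\nu\zeta$, and then the row-sum bound in (4), we get
$$\begin{aligned}\langle f\zeta,(M-\nu I)f\zeta\rangle&=-\frac12\sum_{A\ne B}M_{AB}\,\zeta(A)\zeta(B)\,(f(A)-f(B))^2\\&\le(\cosh\kappa-1)\,\|f\zeta\|^2\le\frac{3\gamma}{16}\,\|f\zeta\|^2.\end{aligned}$$

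The vector $f\zeta$ is nonzero and $\langle f\zeta,\zeta\rangle\ge0$. By (5), it makes an angle of at most $\pi/6$ with $\zeta$. The same holds for $f'\zeta$, where $f'(A)=e^{-\kappa d(S',A)}$. So the angle between $f\zeta$ and $f'\zeta$ is at most $\pi/3$. The triangle inequality gives $ff'\le e^{-\kappa d(S,S')}$ pointwise, and therefore
$$e^{-\kappa d(S,S')}\ge\langle f\zeta,f'\zeta\rangle\ge\tfrac12\|f\zeta\|\,\|f'\zeta\|\ge\tfrac12|\zeta(S)\zeta(S')|\ge\tfrac12|\xi(S)\xi(S')|.$$
Taking logarithms completes the proof. ∎

**Theorem 4.2 (Length and loss).** *Let $m=K$ and $p>0$, and suppose that $\det C(S)\ge p$ and $\det C(S')\ge p$. Then $S$ and $S'$ are joined by a safe route with both of the following properties.*

- (a) *Length. It has at most $2\gamma^{-1/2}\log(8/p)$ slides.*
- (b) *Objective. Every configuration $A$ on it has $\det C(A)\ge\gamma p/(8N)$.*

*In particular, two maximizers are joined by a safe route of at most $2\gamma^{-1/2}\log(8N)$ slides, along which*
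$$\max F-F(A)\le\log N+\log(8/\gamma).\tag{6}$$

*Proof.* Take $\eta=\sqrt p/2$ and $\mathcal Z=\{A:\mu(A)<\gamma p/(8N)\}$. Then $\mu(\mathcal Z)\le\gamma p/8=\gamma\eta^2/2$. The vector $\xi$ of Lemma 4.1 satisfies $|\xi(S)|,|\xi(S')|\ge\sqrt p-\eta=\sqrt p/2$. This gives (a) and (b). For maximizers, take $p=e^{\max F}\ge1/N$. ∎

During a safe slide, the determinant of (1) in an orthonormal basis of $W$ is affine in $\tau$ and does not vanish. Its square therefore obeys the bound in (b) between vertices as well.

**Corollary 4.3 (Cost of a jump).** *Let $m=K$ and $\rho_t\le\lambda_t^\star/(2K)$. Let $L_{t+1}$ satisfy Assumption 2.1, and compute $\gamma$ from it. Then every maximizer of $F_{t+1}$ is reached from $S_t^\star$ in at most $2\gamma^{-1/2}\log(16N)$ slides that are safe for $W_{t+1}$, with*
$$F_{t+1}\ge F_t(S_t^\star)-\log(16N/\gamma)$$
*throughout.*

*Proof.* We have $C_{t+1}(S_t^\star)\succeq(1-\frac1{2K})\,C_t(S_t^\star)$ and $(1-\frac1{2K})^K\ge\frac12$. Apply Theorem 4.2 with $p=\frac12\det C_t(S_t^\star)\ge1/(2N)$. ∎

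### 4.1 Neither Term of the Loss Can Be Removed

The coefficient of $\log(1/\gamma)$ in (6) is the best possible, and that of $\log N$ is best possible up to a factor of four.

**Proposition 4.4 (Lower bounds).** *There are families of Laplacian models with $m=K$, each with a pair of maximizers, having the following properties.*

- (a) *$n=5$, $K=4$, $\gamma\to0$, and every route between the maximizers loses at least $\log(1/\gamma)-\log16-o(1)$.*
- (b) *$n=2K$, $K\to\infty$, $\gamma=\frac12K^{-3/2}$, and every route between them loses at least $\frac14\log N$.*
- (c) *$K=1$, $n\to\infty$, and every route between them has at least $\gamma^{-1/2}$ slides.*

*Proof.* (a) Take the path with edge weights $1,\epsilon,\epsilon,1$. As $\epsilon\to0$, its spectrum tends to $0,0,0,2,2$. Put $g(\lambda)=\lambda-1-\epsilon-1/(\lambda-1)$. The eigenvalue equations for $(a,1,0,-1,-a)$ reduce to $a=-1/(\lambda-1)$ and $g(\lambda)=0$. Those for $(a,1,c,1,a)$ reduce to
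$$a=-\frac1{\lambda-1},\qquad c=-\frac{2\epsilon}{\lambda-2\epsilon},\qquad g(\lambda)=\frac{2\epsilon^2}{\lambda-2\epsilon}.$$
We have $g(2)=-\epsilon$ and $g'(2)=2$. For small $\epsilon$, the roots near $2$ of the two equations are therefore $\lambda_4$ and $\lambda_5$ respectively. Both exceed $2$, and $\delta\sim\epsilon^2/2$. Thus $\gamma\sim\epsilon^2/16$, and the top eigenvector has $|a|<1$ and $c^2\sim\epsilon^2$.

If $\phi_5$ is the unit top eigenvector, then $\det C(V-v)=\phi_5(v)^2$. So the two maximizers leave vertex $2$ or vertex $4$ empty. Every route between them leaves vertex $3$ empty at some point, where the loss is $\log(1/c^2)$.

(b) Let $K=4^k$ with $k\ge1$, and let $J$ denote an all-ones matrix. The matrix $O=(\frac12J_4-I_4)^{\otimes k}$ is symmetric and orthogonal, has entries $\pm K^{-1/2}$, and fixes $\mathbf 1$. With $\theta=1/(2\sqrt K)$, the matrix $B=(1-\theta)J_K/K+\theta O$ has positive entries and unit row sums. Hence
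$$L=\begin{pmatrix}I&-B\\-B&I\end{pmatrix}$$
is the Laplacian of a weighted complete bipartite graph. The vectors $(x,\pm Ox)$ have eigenvalues $1\mp\theta$ for $x\perp\mathbf 1$, and $0$ and $2$ for $x=\mathbf 1$. So $W=\{(x,Ox):x\in\mathbb R^K\}$ and $\gamma=\frac12K^{-3/2}$.

If $j$ sensors are on the second side, then $\det C(S)=2^{-K}(\det O')^2$ for a $j\times j$ submatrix $O'$ of $O$. Hadamard's inequality gives $(\det O')^2\le(j/K)^j\le1$. For $j=0$ and $j=K$ we have $(\det O')^2=1$, so the two sides are maximizers. Every route between them passes through $j=K/2$, where the loss is at least $\frac K2\log2\ge\frac14\log\binom{2K}K$.

(c) On the unweighted path with $K=1$, every vertex is a maximizer. The ends are $n-1$ slides apart, and $\gamma^{-1/2}=\cot(\pi/2n)\le n-1$. ∎

## 5. Tracking a Drifting Model with One Slide per Step

The determinant bound in Theorem 4.2 allows $\lambda_{\min}(C)$ to be exponentially small in $K$. For sustained operation we can do better, by steering toward typical configurations of $\mu$ instead of maximizers.

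Let $L_0,L_1,\dots$ be Laplacians on $G$ satisfying Assumption 2.1, and let $\gamma>0$ be a common lower bound for $\delta_t/(K\lambda_n(L_t))$. Put
$$R=\frac{32Kn}{\gamma},\qquad\ell=\Bigl\lceil\frac2{\sqrt\gamma}\log(32N)\Bigr\rceil.$$

**Lemma 5.1 (A well-conditioned core).** *For each $t$ there is a family $\mathcal C_t$, depending only on $L_t$ and $\gamma$, with $\mu_t(\mathcal C_t)\ge3/4$. Any two of its members are joined by a route of at most $\ell$ slides, safe for $W_t$, on which $\lambda_{\min}(C_t)\ge1/R$.*

*Proof.* We omit the subscript. We first recall the volume-sampling estimate of Avron and Boutsidis [3]. For nonsingular $S$,
$$\det C(S)\,\operatorname{tr}C(S)^{-1}=\sum_{s\in S}\det\Pi_{S-s,\,S-s}.$$
The principal minors of $\Pi$ of order $K-1$ are nonnegative and sum to $K$. Each occurs for at most $n$ sets $S$. So $\operatorname{tr}C(S)^{-1}$ has mean at most $Kn$ under $\mu$.

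By Markov's inequality, $\mathcal Z=\{S:\lambda_{\min}(C(S))<1/R\}$ has measure at most $\gamma/32$. Apply Lemma 4.1 with $\eta=1/4$, and put
$$\mathcal C=\{S:|\xi(S)|\ge1/(4\sqrt N)\}.$$
The lemma provides the routes. The restriction of $\xi$ to the complement of $\mathcal C$ has norm at most $1/4$, so that of $\Psi$ has norm at most $1/2$. ∎

**Theorem 5.2 (Perpetual tracking).** *Let $m=K$, and suppose that $\rho_t\le1/(4\ell\sqrt R)$ for all $t$. There is a rule that chooses $S_0$ from $L_0$, and $S_{t+1}$ from $L_0,\dots,L_t$, with the following properties.*

- (a) *$S_{t+1}$ equals $S_t$ or is obtained from it by one slide, which is safe for both $W_t$ and $W_{t+1}$.*
- (b) *$\lambda_{\min}(C_t(S_t))\ge\gamma/(128Kn)$ for all $t$.*

*Proof.* If $|s-t|\le2\ell$, then
$$\|\Pi_s-\Pi_t\|_2\le\frac1{2\sqrt R}.\tag{7}$$
We claim that $\mathcal C_s$ and $\mathcal C_t$ then intersect. Otherwise, let $a\le1/2$ be the norm of $\Psi_s$ off $\mathcal C_s$, and let $b\le1/2$ be the norm of $\Psi_t$ on $\mathcal C_s$. Then
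$$|\langle\Psi_s,\Psi_t\rangle|\le b\sqrt{1-a^2}+a\sqrt{1-b^2}\le\sqrt3/2.$$
But $\langle\Psi_s,\Psi_t\rangle^2$ is the product of the squared cosines of the principal angles between $W_s$ and $W_t$. It is therefore at least $1-K\|\Pi_s-\Pi_t\|_2^2>3/4$. This proves the claim.

The rule starts in $\mathcal C_0$ and waits until time $\ell$. At time $j\ell$, with $j\ge1$, the sensors are in $\mathcal C_s$ for $s=(j-1)\ell$. During the next $\ell$ steps they follow a route given by Lemma 5.1 for time $s$ to a member of $\mathcal C_s\cap\mathcal C_{j\ell}$, waiting if they arrive early. This restores the invariant at time $(j+1)\ell$.

Consider one slide of this route. Let $A_\tau$ be the $K\times n$ matrix of the functionals (1), so that $\|A_\tau\|_2\le1$. Let the columns of $\Phi_s$ be an orthonormal basis of $W_s$. The adjugate and the determinant of $A_\tau\Phi_s$ are affine in $\tau$, and the determinant has constant sign. Hence $(A_\tau\Phi_s)^{-1}$ is a convex combination of its values at $\tau=0$ and $\tau=1$, and has norm at most $\sqrt R$.

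The least singular value of $A_\tau\Pi_s$ is thus at least $1/\sqrt R$. By (7), that of $A_\tau\Pi_t$ is at least $1/(2\sqrt R)$ for $s\le t\le s+2\ell$. The same estimate holds while the sensors wait. This proves (a), and gives $\lambda_{\min}(C_t(S_t))\ge1/(4R)$, which is (b). ∎

A drift of order $\gamma/(K^{3/2}n^{1/2}\log n)$ per step is allowed. Testing on the constant signal shows that every configuration has $\lambda_{\min}(C_t)\le K/n$, so (b) is within a factor $128K^2/\gamma$ of the best possible.

For arbitrary projectors, no drift rate is slow enough. On a three-vertex path, let $W$ be spanned by $(\cos\theta,0,\sin\theta)$ as $\theta$ runs from $0$ to $\pi/2$. A single sensor must go from the first vertex to the third, and it is blind at the second.

## 6. Extensions

We now consider other Laplacians, spare sensors, and learned dictionaries.

### 6.1 Normalized Laplacians and Oversampling

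Theorem 3.5 holds for every symmetric matrix whose off-diagonal entries are negative on the edges of $G$ and zero elsewhere, provided $\lambda_K<\lambda_{K+1}$. This includes the normalized Laplacian. By the Perron–Frobenius theorem the first eigenspace is spanned by a positive vector, and the proof is unchanged with that vector in place of $\mathbf 1$.

If $m>K$, the natural requirement is that the measurements keep rank $K$. When sensors may share a vertex, this can be met for every projector. Hold a sampling basis fixed, walk a spare sensor to the next vertex of a basis exchange sequence, and repeat. The difficulty therefore lies in the range $m\le K$.

### 6.2 Dictionaries

Let $D\in\mathbb R^{n\times K}$ be a dictionary of full column rank, with projector $\Pi=D(D^\top D)^{-1}D^\top$. Safety depends only on $\Pi$ and the unweighted graph. Theorem 3.5 therefore applies whenever there are positive edge weights $w$ and a number $\theta$ with
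$$L(w)\Pi=\Pi L(w),\qquad(I-2\Pi)(L(w)-\theta I)\succ0.$$
These conditions say that $\Pi$ is the spectral projector of $L(w)$ below $\theta$, and they form a semidefinite feasibility problem in $(w,\theta)$. Without such a certificate, the question is intractable.

**Theorem 6.1 (Hardness for general projectors).** *Given a connected graph, a rational orthogonal projector of rank $K$, and two maximizers with $m=K$, it is PSPACE-complete to decide whether they are joined by a safe route.*

*Proof.* Safety of a slide is decided by the signs of two determinants. A route can thus be guessed in polynomial space, and Savitch's theorem gives membership in PSPACE.

For hardness we use the following theorem of Brunner et al. [5]. A square board has one empty cell. Every other cell holds a fixed block or a unit car that moves only horizontally or only vertically. It is PSPACE-complete to decide whether a given car $c_0$ can reach the left edge.

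Let $X$ be the set of cells without fixed blocks, so that there are $|X|-1$ cars. Discarding trivial instances, we may assume that $c_0$ is horizontal, that the leftmost cell $g$ of its row lies in $X$, and that $c_0$ does not start there. Let $\chi_x=\pm1$ be the checkerboard colour of the cell $x$, and put $K=|X|$.

Form a directed cycle with arcs labelled by $X$. Add a directed path of two arcs $g',g''$ through a new node, parallel to the arc $g$. Let $b_e\in\mathbb Z^K$ be the incidence vector of the arc $e$, with the coordinate of one cycle node deleted. Any $K$ of these vectors have determinant $\pm1$ if the arcs form a spanning tree, and $0$ otherwise. Also,
$$\sum_{x\in X}b_x=0,\qquad b_g=b_{g'}+b_{g''}.\tag{8}$$

The mobility graph and the rows of $D$ are as follows.

- For each car $c$ and each $x\in X$ there is a vertex $(c,x)$. It is adjacent to $(c,y)$ when $x$ and $y$ are neighbouring cells in the direction of $c$. Its row is $\chi_xb_x$, except that $(c_0,g)$ has row $\chi_gb_{g'}$.
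- There is a path $a_0a_1a_2$, with rows $b_{g''}$, $b_g$, $b_{g''}$.
- One further vertex has row $0$ and is adjacent to all others.

Let $S$ and $S'$ consist of the initial positions of the cars together with $a_0$ and $a_2$ respectively. Both correspond to spanning trees. Since $\det C(A)=(\det D_A)^2/\det(D^\top D)$ for every configuration $A$, both are maximizers.

A safe route never uses the vertex with row $0$. So each car always has one sensor, and one sensor stays on the path $a_0a_1a_2$. While that sensor is at $a_0$ or $a_2$, we may work modulo $b_{g''}$. There every $(c,x)$ has row $\chi_xb_x$, and the first identity in (8) is the only relation among the $b_x$. The configuration is thus nonsingular exactly when the cars occupy distinct cells, so every safe slide of a car sensor is a legal move.

Conversely, let a car move legally from $x$ to the empty cell $y$. Then $\chi_y=-\chi_x$, and (8) shows that $\chi_yb_y-\chi_xb_x$ is a combination of the other occupied rows. The determinant is constant during the slide, which is therefore safe.

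A configuration containing $a_1$ is singular unless it contains $(c_0,g)$, because otherwise none of its arcs meets the new node. If $(c_0,g)$ is occupied, the second identity in (8) shows that the determinant is constant along $a_0a_1a_2$.

Hence a safe route from $S$ to $S'$ solves the puzzle before its first visit to $a_1$. Conversely, given a solution, we perform it, slide from $a_0$ to $a_2$, and undo the solution. The construction takes polynomial time. ∎

## 7. Conclusions

We asked whether mobile sensors can travel between good configurations without losing rank on the way. The answers are:

- For the lowest $K$ Laplacian frequencies they always can, for every $m\le K$.
- For $m=K$, the eigengap bounds the length of a safe route and the loss along it. The dependence of the loss on the eigengap is optimal.
- One slide per step suffices to follow slow drift forever, with polynomial conditioning.
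- For arbitrary projectors safe routes may not exist, and deciding whether they do is PSPACE-complete.

Three questions remain open. The first is whether a safe route between prescribed configurations of a Laplacian model can be found in polynomial time. The second is whether Theorem 4.2 has a counterpart for $m<K$, where our argument is only qualitative. The third is whether any two maximizers are joined by a route on which $\lambda_{\min}(C)$ is at least inverse polynomial in $n$ and $1/\gamma$. Lemma 5.1 proves this for a family carrying three quarters of the volume-sampling measure, but we have not shown that this family contains the maximizers.
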